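\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=\normalfont(\alph*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Competition Versus Heterogeneity in Multiple-Selection\\ Prophet Inequalities: Exact Single-Threshold Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many extra buyers does a single posted price need in order to earn a $1-\eps$ fraction of the optimal welfare from $k$ units? For i.i.d.\ values, Cruz-Ossa, Perez-Salazar and Verdugo showed that the market must grow by an explicit factor $\beta_k(\eps)$, and asked about non-identical distributions. We answer this question for single-threshold algorithms and arbitrary independent nonnegative values. Our main theorem gives the exact worst-case ratio for every $k$, every number of copies of the market, and every arrival schedule in which buyers draw independent arrival times from laws that depend only on their copy. This covers random order, the block model and adversarial order. In random order, exactly $\lceil\beta_k(\eps)\rceil$ copies are needed, and in finite markets heterogeneity costs at most one extra buyer. The block model needs $\lceil k\beta_k(\eps)/\lambda_k\rceil$ copies or one fewer, where $\lambda_k=k\ln 2+O(1)$. For $k=1$, the three models need exactly $\lceil\ln(1/\eps)\rceil$, $\lceil\log_2(1/\eps)\rceil$ and $\lceil1/\eps\rceil-1$ copies. For a fixed schedule with at least two copies, the loss is either $e^{-\Theta(k)}$ or $\Theta(1/\sqrt k)$, and we determine which. The main tool is a comparison showing that, for given expected sales, a Poisson market is the most likely to be sold out at every time.
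\end{abstract}

\section{Introduction}

Bulow and Klemperer~\cite{BK} observed that recruiting bidders can be worth more than optimizing an auction. Competition complexity measures how many recruits a simple mechanism needs. For posted prices this becomes a question about prophet inequalities in which the online algorithm sees more values than the prophet~\cite{BCDV,BCDEFV,EG}.

In the multiple-selection problem, a prophet collects the $k$ largest of $n$ independent values. A single-threshold algorithm sees $m$ values in sequence and keeps the first $k$ that clear a fixed price. Write
\[
Q_{m,k}(q)=\EE[\min\{k,\Bin(m,q)\}],\qquad P_k(\lambda)=\EE[\min\{k,\Poi(\lambda)\}].
\]
Cruz-Ossa, Perez-Salazar and Verdugo~\cite{CPV} proved that, when all values are i.i.d., the worst-case ratio of the best threshold is
\begin{equation}\label{eq:iid}
\gamma_{m,n,k}=Q_{m,k}(k/n)/k .
\end{equation}
They deduced that, for large $n$, a ratio of $1-\eps$ requires $m/n$ to reach the number $\beta_k(\eps)$ defined by
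\begin{equation}\label{eq:beta}
P_k\bigl(k\beta_k(\eps)\bigr)=(1-\eps)k .
\end{equation}
In particular, any constant factor of extra competition makes the loss exponentially small in $k$.

Both their proof and their threshold rule depend on the values being identically distributed, and they leave open what happens otherwise, in the block model and in random order. In these models the algorithm sees $\ell$ independent copies of a heterogeneous market. Tight single-threshold ratios are known for every $k$ when $\ell=1$~\cite{CDL,JMZ,AM}. For $k=1$, the number of copies needed is known up to constant factors~\cite{BCDEFV,EG}. We ask for the exact answer for all $k$ and $\ell$, and for its dependence on the arrival order.

\paragraph{Our contribution.}
We remove the assumption of identical distributions from the single-threshold characterization of~\cite{CPV}. For a class of arrival schedules that includes random, block and adversarial order, we show that the worst-case ratio with $\ell$ copies is $P_k(\Lambda)/k$, where $\Lambda$ solves
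\[
P_k(\Lambda)/k=\ell\cdot\PP[\Poi(\Lambda V)<k].
\]
Here $V$ is the share of the market expected to arrive no later than a randomly chosen buyer, given that buyer's arrival time. Three consequences follow. First, in random order the i.i.d.\ answer~\eqref{eq:beta} is unchanged. We also solve a finite version of this model and find that one more buyer always recovers~\eqref{eq:iid}. Second, in the block model a copy is worth only $\lambda_k/k$ of an i.i.d.\ copy, up to one copy in total. This factor equals $\ln2$ for $k=1$ and tends to $\ln 2$ as $k\to\infty$. Third, for a fixed schedule with $\ell\ge2$, the loss is exponentially small in $k$ if and only if at least one copy's worth of buyers is expected strictly before the last possible arrival time.

\subsection{Problem Formulation}

An instance consists of $n\ge k$ distributions $F_1,\dots,F_n$ on $[0,\infty)$ with finite means. We call $i\in[n]$ a \emph{type}. The prophet draws independent values $X_i\sim F_i$, and $\OPT$ is the expected sum of the $k$ largest. We assume $\OPT>0$.

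A \emph{threshold} is a pair $(T,\rho)\in[0,\infty)\times[0,1]$. A buyer is \emph{active} if its value exceeds $T$, or if its value equals $T$ and its own independent coin of bias $\rho$ succeeds. The algorithm selects the first $k$ active buyers, or all of them if there are fewer, and $\ALG$ is the expected sum of the selected values. The coins only serve to handle atoms. Our hard instances can be made continuous by adding small independent uniform noise, which then takes the place of the coins.

A \emph{schedule} with $\ell$ copies is a list $\bG=(G_1,\dots,G_\ell)$ of distribution functions on $[0,1]$. For $i\in[n]$ and $j\in[\ell]$, buyer $(i,j)$ has a value $Y_{ij}\sim F_i$ and an arrival time $\tau_{ij}\sim G_j$, all independent. Buyers appear in order of time. Simultaneous arrivals are ordered by an adversary who sees all values, times and coins. Define
\[
\gamma_k(\bG)=\inf_{n,F_1,\dots,F_n}\ \sup_{T,\rho}\ \frac{\ALG}{\OPT}.
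\]
Three schedules are of particular interest.
\begin{itemize}
\item \emph{Random order:} every $G_j$ is uniform.
\item \emph{Block model:} $G_j$ is the point mass at $j/\ell$.
\item \emph{Adversarial order:} every $G_j$ is the point mass at $1$.
\end{itemize}
For $\eps\in(0,1)$, their competition complexities $\ell^{\rm R}_k(\eps)$, $\ell^{\rm B}_k(\eps)$ and $\ell^{\rm A}_k(\eps)$ are the least $\ell\ge1$ for which $\gamma_k(\bG)\ge1-\eps$.

To compare with~\eqref{eq:iid} at finite sizes, we also use a model without copies. The algorithm sees $m$ independent values with distribution functions $H_1,\dots,H_m$ in uniformly random order. We only require that its average buyer be as good as the prophet's:
\begin{equation}\label{eq:dom}
\frac1m\sum_{b=1}^m\bigl(1-H_b(x)\bigr)\ \ge\ \frac1n\sum_{i=1}^n\bigl(1-F_i(x)\bigr)\qquad\text{for all }x\ge0 .
\end{equation}
Let $\tilde\gamma_{m,n,k}$ be the infimum of $\sup_{T,\rho}\ALG/\OPT$ over all $F_1,\dots,F_n$ and $H_1,\dots,H_m$ satisfying~\eqref{eq:dom}. The model of~\cite{CPV} is the case in which all $m+n$ distributions coincide.

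\subsection{Technical Overview of Our Results}

The threshold in~\cite{CPV} makes the expected number of active buyers in the prophet's market equal to $k$. This rule fails for heterogeneous buyers. Take $k=1$, one deterministic type, and one type holding a rare prize that accounts for almost all of $\OPT$. The rule activates the deterministic buyers with probability close to one, so even in random order it earns only about $\ell/(\ell+1)$ of $\OPT$; compare~\cite[Example~2]{AM}. We instead fix the expected number of \emph{sales}, as in~\cite{CDL,AM}. Section~\ref{sec:reduction} recalls why it is then enough to bound the probability that a unit is still available.

Section~\ref{sec:main} proves the formula for $\gamma_k(\bG)$ (Theorem~\ref{thm:main}). For $\ell=1$, the works~\cite{CDL,AM} optimize one expectation of a Bernoulli sum while holding another expectation of the same sum fixed. With copies, sales depend on the whole market, whereas availability depends on the part that has already arrived. We must therefore compare two different sums, in which every activation probability is repeated $\ell$ times. Lemma~\ref{lem:poisson} does so by continuously exchanging the buyers for Poisson demand at constant expected sales, and showing that availability falls along the way.

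Section~\ref{sec:finite} computes $\tilde\gamma_{m,n,k}$ for all $m>k$ (Theorem~\ref{thm:finite}). Section~\ref{sec:cc} derives the competition complexities in Table~\ref{tab} (Theorem~\ref{thm:cc}) and the behavior for large $k$ (Theorem~\ref{thm:large}).

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Order & Earlier, $k=1$ & Here, $k=1$ & Here, every $k$\\
\midrule
Random & $\Theta(\ln\frac1\eps)$, at most $\lceil2\ln\frac1\eps\rceil$~\cite{EG} & $\lceil\ln\frac1\eps\rceil$ & $\lceil\beta\rceil$\\[3pt]
Block & $\Theta(\ln\frac1\eps)$, at most $\lceil\log_2\frac1\eps\rceil$~\cite{BCDEFV} & $\lceil\log_2\frac1\eps\rceil$ & $\lceil k\beta/\lambda_k\rceil$ or one fewer\\[3pt]
Adversarial & $\Theta(\frac1\eps)$~\cite{BCDEFV} & $\lceil\frac1\eps\rceil-1$ & $\lceil(1-\eps)/\PP[\Poi(k\beta)<k]\rceil$\\
\bottomrule
\end{tabular}
\caption{Copies needed by a single threshold for independent, non-identical values, with $\beta=\beta_k(\eps)$. Theorem~\ref{thm:cc} also gives an exact test that decides between the two candidates in the block model.}
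\label{tab}
\end{table}

\subsection{Related Work}

Single thresholds were first analyzed by Samuel-Cahn~\cite{SC}. For $k$ units in adversarial order, Chawla, Devanur and Lykouris~\cite{CDL} balance expected sales against the probability of not selling out, and identify Poisson demand as the worst case. Jiang, Ma and Zhang~\cite{JMZ} show that the resulting guarantee is optimal among single thresholds. T.~Jiang~\cite{TJ} extends this optimality to personalized thresholds, using many buyers with values in $\{0,1\}$; our hard instance in Section~\ref{sec:main} uses the same device. Arnosti and Ma~\cite{AM} obtain the tight ratio $1-e^{-k}k^k/k!$ in random order. These results correspond to $\ell=1$ in Theorem~\ref{thm:main}.

In random order our debt to~\cite{AM} is greater. Their Lemma~2 shows that binomial demand minimizes the acceptance rate at every level of expected sales, and the guarantee in our Theorem~\ref{thm:finite} could be deduced from it. We include a short independent proof. What we add in that section is a matching instance for every finite size and the comparison with~\eqref{eq:iid}. As in~\cite{AM,CPV}, our hard instances combine a common value with a rare prize, whose size is tuned to make a prescribed threshold optimal.

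The competition complexity of prophet inequalities was introduced in~\cite{BCDV} for one unit and i.i.d.\ values. It was extended to block and adversarial arrivals in~\cite{BCDEFV}, to random order in~\cite{EG}, and to cost minimization in~\cite{AB}. Those papers also study algorithms with changing thresholds, which we do not consider.

\section{A Reduction to Sales and Availability}\label{sec:reduction}

Throughout, the terms in a sum of Bernoulli and Poisson variables are independent. If $f$ is bounded and $Z$ is an independent integer-valued variable, then
\begin{equation}\label{eq:diff}
\begin{aligned}
\partial_p\,\EE[f(Z+\Ber(p))]&=\EE[f(Z+1)-f(Z)],\\
\partial_y\,\EE[f(Z+\Poi(y))]&=\EE[f(Z+\Poi(y)+1)-f(Z+\Poi(y))].
\end{aligned}
\end{equation}
Let $S_k(\lambda)=\PP[\Poi(\lambda)<k]$.

\begin{proposition}\label{prop:poisson}
For every $k\ge1$, the following holds.
\begin{enumerate}
\item $P_k'=S_k$, $S_k'(\lambda)=-e^{-\lambda}\lambda^{k-1}/(k-1)!$, and $\int_0^\infty S_k=k$.
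\item The function $e^{\lambda}\lambda^{1-k}S_k(\lambda)$ is nonincreasing on $(0,\infty)$, and $S_k$ is log-concave.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from~\eqref{eq:diff} and from $P_k(0)=0$, $P_k(\infty)=k$. The function in (b) equals $\sum_{s=0}^{k-1}\lambda^{s-k+1}/s!$, which has no positive powers of $\lambda$. Its reciprocal is a positive constant times $-S_k'/S_k$, so $-S_k'/S_k$ is nondecreasing.
\end{proof}

Next is the usual split of welfare into revenue and surplus~\cite{SC,CDL,AM}, stated so that the algorithm and the prophet may face different markets.

\begin{proposition}\label{prop:split}
Suppose that the algorithm faces at least $k$ buyers with independent values $Y_b$, and let $D$ be the number of active buyers.
\begin{enumerate}
\item For every $\alpha\in(0,1]$, some threshold satisfies $\EE[\min\{k,D\}]=\alpha k$.
\item Fix such a threshold. For each buyer $b$, let $\calA_b$ be an event independent of $Y_b$ on which fewer than $k$ active buyers precede $b$. If
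\[
\sum_b\PP[\calA_b]\,\EE[(Y_b-T)_+]\ \ge\ \alpha\sum_{i=1}^n\EE[(X_i-T)_+],
\]
then $\ALG\ge\alpha\,\OPT$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\sigma(T,\rho)=\EE[\min\{k,D\}]$. The function $\sigma(\cdot,0)$ is nonincreasing, right-continuous and tends to $0$, so there is a least $T\ge0$ with $\sigma(T,0)\le\alpha k$. If $T>0$, then $\sigma(T,1)=\lim_{T'\uparrow T}\sigma(T',0)\ge\alpha k$. If $T=0$, then $\sigma(T,1)=k$. Continuity in $\rho$ gives (a).

The algorithm selects $\min\{k,D\}$ buyers, each of value at least $T$, and it selects $b$ whenever $\calA_b$ occurs and $Y_b>T$. Hence
\[
\ALG\ge\alpha kT+\sum_b\PP[\calA_b]\,\EE[(Y_b-T)_+]\ge\alpha\Bigl(kT+\sum_{i=1}^n\EE[(X_i-T)_+]\Bigr)\ge\alpha\,\OPT .\qedhere
\]
\end{proof}

The last proposition determines the size of the prize in our hard instances.

\begin{proposition}\label{prop:tune}
Let $u$ and $a$ be continuous on an interval and differentiable in its interior, with $u'>0$, $a'<0$ and $-a'/u'$ nondecreasing. For every interior point $x^*$ there is $w>0$ such that $x^*$ maximizes $u+wa$.
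\end{proposition}
\begin{proof}
Take $w=-u'(x^*)/a'(x^*)$. Then $(u+wa)'=u'\cdot(1+wa'/u')$ is nonnegative to the left of $x^*$ and nonpositive to the right.
\end{proof}

\section{Solving Every Schedule via Poisson Comparison}\label{sec:main}

Fix a schedule $\bG$. Let $\bar G=\frac1\ell\sum_jG_j$, draw $\tau\sim\bar G$, and set $V=\bar G(\tau)$. Then $\PP[V\le v]\le v$ for all $v\in[0,1]$, with equality when $\bar G$ is continuous. In particular, $0<V\le1$ almost surely. Define
\begin{equation}\label{eq:ua}
u(\Lambda)=\frac{P_k(\Lambda)}k,\qquad
a(\Lambda)=\ell\,\EE[S_k(\Lambda V)]=\sum_{j=1}^\ell\int S_k\bigl(\Lambda\bar G(t)\bigr)\,dG_j(t).
\end{equation}
Both functions are continuous on $[0,\infty)$. The first increases strictly from $0$ to $1$, and the second decreases strictly from $\ell$ to $0$. They therefore meet at a unique point $\Lambda^*>0$.

\begin{theorem}\label{thm:main}
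For every $k\ge1$, every $\ell\ge1$ and every schedule $\bG$ with $\ell$ copies,
\[
\gamma_k(\bG)=\frac{P_k(\Lambda^*)}{k},\qquad\text{where}\quad \frac{P_k(\Lambda^*)}k=\ell\,\EE[S_k(\Lambda^*V)].
\]
For $0<\alpha\le\gamma_k(\bG)$, every threshold that sells $\alpha k$ units in expectation earns at least $\alpha\,\OPT$. The worst-case ratio stays the same if each type may have its own threshold, shared by its copies, and if simultaneous arrivals are ordered by increasing type.
\end{theorem}

Expected sales do not depend on the arrival order. Thus the threshold that sells $(1-\eps)k$ units achieves $1-\eps$ under every schedule with $\gamma_k(\bG)\ge1-\eps$, and the seller need not know the schedule.

The guarantee rests on the following lemma, which is proved in Section~\ref{sec:lemma}. In our application, $p_i$ is the activation probability of type $i$, and $g_j$ is the probability that a buyer of copy $j$ has arrived by a given time.

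\begin{lemma}\label{lem:poisson}
Let $p\in[0,1]^n$, $g\in[0,1]^\ell$ and $\bar g=\frac1\ell\sum_jg_j$. Put
\[
D=\sum_{i=1}^n\sum_{j=1}^\ell\Ber(p_i),\qquad C=\sum_{i=1}^n\sum_{j=1}^\ell\Ber(p_ig_j).
\]
If $\EE[\min\{k,D\}]=P_k(\Lambda)$ for some $\Lambda>0$, then $\PP[C<k]\ge S_k(\bar g\Lambda)$.
\end{lemma}

For the matching instance we use a theorem of Barbour and Hall~\cite{BH}: if $\lambda=\sum_br_b>0$, the total variation distance between $\sum_b\Ber(r_b)$ and $\Poi(\lambda)$ is at most
\begin{equation}\label{eq:bh}
\frac{1-e^{-\lambda}}{\lambda}\sum_br_b^2\ \le\ \max_b r_b .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The guarantee.} Let $0<\alpha\le u(\Lambda^*)$. Then $\alpha=u(\Lambda)$ for some $\Lambda\in(0,\Lambda^*]$, and $a(\Lambda)\ge a(\Lambda^*)\ge\alpha$. Take any threshold with expected sales $\alpha k=P_k(\Lambda)$; one exists by Proposition~\ref{prop:split}(a). Let $p_i$ be the probability that a buyer of type $i$ is active.

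Let $\calA_{ij}$ be the event that fewer than $k$ buyers other than $(i,j)$ are active and arrive by time $\tau_{ij}$. It is independent of $Y_{ij}$. On this event, fewer than $k$ active buyers precede $(i,j)$, however ties are ordered. Given $\tau_{ij}=t$, the count in question is distributed as the sum $C$ of Lemma~\ref{lem:poisson}, with $g=(G_1(t),\dots,G_\ell(t))$ and with one term deleted. Hence
\[
\sum_{j=1}^\ell\PP[\calA_{ij}]\ \ge\ \sum_{j=1}^\ell\int S_k\bigl(\Lambda\bar G(t)\bigr)\,dG_j(t)=a(\Lambda)\ge\alpha\qquad\text{for every }i .
\]
Since $Y_{ij}$ is distributed as $X_i$, Proposition~\ref{prop:split}(b) gives $\ALG\ge\alpha\,\OPT$.

\emph{The matching instance.} By Proposition~\ref{prop:poisson}(a),
\[
-\frac{a'(\Lambda)}{u'(\Lambda)}=\frac{k\ell}{(k-1)!}\cdot\frac{\EE[V^ke^{\Lambda(1-V)}]}{e^\Lambda\Lambda^{1-k}S_k(\Lambda)} .
\]
This is positive, and it is nondecreasing by $V\le1$ and Proposition~\ref{prop:poisson}(b). Proposition~\ref{prop:tune} gives $w>0$ such that
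\begin{equation}\label{eq:max}
u(\Lambda)+wa(\Lambda)\le(1+w)\,u(\Lambda^*)\qquad\text{for all }\Lambda\ge0 .
\end{equation}
Let $N$ be large and $\delta=N^{-1/2}$. Types $1,\dots,N$ have value $1$ with probability $\delta$, and $0$ otherwise. Type $N+1$ has value $wk/\delta$ with probability $\delta$, and $0$ otherwise. The prophet can take up to $k$ ones, giving up at most one of them when the prize appears. Therefore
\[
\OPT\ge\EE[\min\{k,\Bin(N,\delta)\}]+wk-\delta\ \longrightarrow\ k(1+w)\qquad(N\to\infty).
\]

Order simultaneous arrivals by increasing type, and give each type an arbitrary threshold. For $i\le N$, let $p_i\le\delta$ be the probability that a buyer of type $i$ is active and has value $1$. Put $\Lambda=\ell\sum_{i\le N}p_i$. By~\eqref{eq:bh}, buyers of value $1$ contribute at most $P_k(\Lambda)+k\delta$ to $\ALG$.

Buyer $(N+1,j)$ can be selected only if fewer than $k$ active buyers of value $1$ arrive by time $\tau_{N+1,j}$. This event is independent of $Y_{N+1,j}$. Given $\tau_{N+1,j}=t$, the number of such buyers has mean $\Lambda\bar G(t)$, so by~\eqref{eq:bh} the event has probability at most $S_k(\Lambda\bar G(t))+\delta$. Summing over $j$ and using~\eqref{eq:max},
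\[
\ALG\le k\bigl(u(\Lambda)+wa(\Lambda)\bigr)+k(1+w\ell)\delta\le k(1+w)\,u(\Lambda^*)+k(1+w\ell)\delta .
\]
The right side does not depend on the thresholds. Dividing by $\OPT$ and letting $N\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{sec:lemma}

We need one property of sums of Poisson and Bernoulli variables. It is a standard fact about the likelihood ratio order~\cite{SS}, and we verify it after proving the lemma.

\begin{proposition}\label{prop:ratio}
Let $Z=\Poi(y)+\sum_b\Ber(r_b)$ be a finite sum with $y>0$ and $r_b\in[0,1)$. For $s\ge0$, the ratio $\PP[Z=s+1]/\PP[Z=s]$ is nonincreasing in $s$, and nondecreasing in $y$ and in each $r_b$.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
The case $\bar g=0$ is trivial, so let $\bar g>0$. Note that $p\ne0$, since $P_k(\Lambda)>0$. For $\theta\in[0,1]$ and $y\ge0$, define
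\[
\hat D=\Poi(y)+\sum_{i,j}\Ber(\theta p_i),\qquad \hat C=\Poi(\bar gy)+\sum_{i,j}\Ber(\theta p_ig_j),
\]
and consider the smooth functions $U(\theta,y)=\EE[\min\{k,\hat D\}]$ and $A(\theta,y)=\PP[\hat C<k]$. We know that $U(1,0)=U(0,\Lambda)$, and we must show that $A(1,0)\ge A(0,\Lambda)$.

Let $\hat D^{ij}$ and $\hat C^{ij}$ denote the sums without the term $(i,j)$. By~\eqref{eq:diff}, the partial derivatives are
\begin{align*}
U_\theta&=\sum_{i,j}p_i\,\PP[\hat D^{ij}\le k-1], & U_y&=\PP[\hat D\le k-1],\\
A_\theta&=-\sum_{i,j}p_ig_j\,\PP[\hat C^{ij}=k-1], & A_y&=-\bar g\,\PP[\hat C=k-1].
\end{align*}
For $\theta<1$, all these sums vanish with positive probability, so $U_\theta>0$ and $U_y>0$. Thus $U(\theta,0)<P_k(\Lambda)<k=\lim_{y\to\infty}U(\theta,y)$, and there is a unique $y(\theta)>0$ with $U(\theta,y(\theta))=P_k(\Lambda)$. We have $y(0)=\Lambda$. By the implicit function theorem, $y$ is continuously differentiable on $[0,1)$ with $y'=-U_\theta/U_y<0$. In particular, $y(\theta)$ has a limit $y_1\ge0$ as $\theta\uparrow1$. It suffices to show that $A(\theta,y(\theta))$ is nondecreasing on $[0,1)$, because then
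\[
A(1,0)\ge A(1,y_1)=\lim_{\theta\uparrow1}A(\theta,y(\theta))\ge A(0,\Lambda).
\]

All copies of a type have the same activation probability, so the law of $\hat D^{ij}$ does not depend on $j$. This gives $\bar g\,U_\theta=\sum_{i,j}p_ig_j\,\PP[\hat D^{ij}\le k-1]$. Consequently
\[
U_y\cdot\frac{d}{d\theta}A(\theta,y(\theta))=U_yA_\theta-U_\theta A_y=\sum_{i,j}p_ig_j\,\Delta_{ij},
\]
where
\[
\Delta_{ij}=\PP[\hat C=k-1]\,\PP[\hat D^{ij}\le k-1]-\PP[\hat C^{ij}=k-1]\,\PP[\hat D\le k-1].
\]
We show that every $\Delta_{ij}$ is nonnegative. Fix $(i,j)$, and write $r=\theta p_i$, $c_s=\PP[\hat C^{ij}=s]$, $d_s=\PP[\hat D^{ij}=s]$ and $\bar d_s=\PP[\hat D^{ij}\le s]$. Conditioning on the term $(i,j)$,
\[
\PP[\hat C=k-1]=c_{k-1}-rg_j(c_{k-1}-c_{k-2}),\qquad \PP[\hat D\le k-1]=\bar d_{k-1}-rd_{k-1}.
\]
Substituting, and using $\bar d_{k-1}=\bar d_{k-2}+d_{k-1}$, we obtain
\begin{equation}\label{eq:delta}
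\Delta_{ij}=r(1-g_j)\,c_{k-1}d_{k-1}+rg_j\bigl(c_{k-2}\bar d_{k-1}-c_{k-1}\bar d_{k-2}\bigr).
\end{equation}
The first term is nonnegative, and the second vanishes if $k=1$. Let $k\ge2$. Each parameter of $\hat C^{ij}$ is at most the corresponding parameter of $\hat D^{ij}$, so Proposition~\ref{prop:ratio} yields
\[
\frac{d_{s+1}}{d_s}\ge\frac{c_{s+1}}{c_s}\ge\frac{c_{k-1}}{c_{k-2}}\qquad\text{for }0\le s\le k-2 .
\]
Summing $c_{k-2}d_{s+1}\ge c_{k-1}d_s$ over these $s$ gives $c_{k-2}(\bar d_{k-1}-d_0)\ge c_{k-1}\bar d_{k-2}$. Hence the second term of~\eqref{eq:delta} is nonnegative as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
All mass functions here are positive on $\{0,1,\dots\}$, and we extend them by zero to negative integers. The Poisson mass function is log-concave. If $h$ is log-concave and $f_s=(1-r)h_s+rh_{s-1}$, then
\begin{align*}
f_s^2-f_{s-1}f_{s+1}={}&(1-r)^2(h_s^2-h_{s-1}h_{s+1})+r^2(h_{s-1}^2-h_{s-2}h_s)\\
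&+r(1-r)(h_{s-1}h_s-h_{s-2}h_{s+1})\ \ge\ 0 .
\end{align*}
By induction, the mass function $f$ of $Z$ is log-concave, which is the claim about $s$. Now let $h$ be the mass function of $Z$ without the term $b$. Since $\partial_{r_b}f_s=h_{s-1}-h_s$ and $\partial_yf_s=f_{s-1}-f_s$, we get
\[
\partial_{r_b}\frac{f_{s+1}}{f_s}=\frac{h_s^2-h_{s-1}h_{s+1}}{f_s^2}\ge0,\qquad
\partial_y\frac{f_{s+1}}{f_s}=\frac{f_s^2-f_{s-1}f_{s+1}}{f_s^2}\ge0 .\qedhere
\]
\end{proof}

\section{Random Order with Finitely Many Buyers}\label{sec:finite}

Theorem~\ref{thm:main} takes the worst case over $n$ and uses whole copies. In random order we can dispense with both restrictions.

\begin{theorem}\label{thm:finite}
For all $n\ge k$ and $m>k$, we have $\tilde\gamma_{m,n,k}=Q_{m-1,k}(q^*)/k$, where $q^*$ is the unique solution in $(0,1]$ of
\[
\frac{Q_{m-1,k}(q)}{k}=\frac{Q_{m,k}(q)}{nq}.
\]
In particular, $\gamma_{m-1,n,k}\le\tilde\gamma_{m,n,k}\le\gamma_{m,n,k}$.
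\end{theorem}

So any ratio that a single threshold guarantees with $m$ i.i.d.\ buyers is also guaranteed with $m+1$ independent buyers who satisfy~\eqref{eq:dom} and arrive in random order. The proof uses the following lemma, an instance of the classical sign-change argument for a log-concave likelihood ratio~\cite{Whitt}.

\begin{lemma}\label{lem:binomial}
Let $Z$ be a sum of $N\ge k$ independent Bernoulli variables, and let $B\sim\Bin(N,q)$ with $q\in(0,1]$. If $\EE[\min\{k,Z\}]\le Q_{N,k}(q)$, then $\PP[Z\ge s]\le\PP[B\ge s]$ for all $s\ge k$.
\end{lemma}
\begin{proof}
The case $q=1$ is trivial. For $q<1$ we may assume that the hypothesis is strict, since otherwise we apply the strict case to $q'>q$ and let $q'\downarrow q$.

The support of $Z$ is an interval, and by Newton's inequalities~\cite{HLP} the sequence $\PP[Z=s]/\binom Ns$ is log-concave. So is $\PP[Z=s]/\PP[B=s]$, and hence $J=\{s:\PP[Z=s]>\PP[B=s]\}$ is an interval. Let $\Delta(s)=\PP[Z\ge s]-\PP[B\ge s]$. Then $\Delta(0)=\Delta(N+1)=0$, and $\Delta(s+1)<\Delta(s)$ exactly when $s\in J$. Thus $\Delta$ weakly rises from $0$, falls, and weakly rises back to $0$. Once negative, it never becomes positive. Since $\sum_{s=1}^k\Delta(s)=\EE[\min\{k,Z\}]-Q_{N,k}(q)<0$, it is negative at some $s\le k$.
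\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $h(s)=\min\{1,k/(s+1)\}$. When $s$ other buyers are active, $h(s)$ is the probability that fewer than $k$ of them precede a given buyer. Counting sales buyer by buyer gives $Q_{m,k}(q)=mq\,\EE[h(\Bin(m-1,q))]$. On $[0,1]$, set
\[
\tilde u(q)=\frac{Q_{m-1,k}(q)}k,\qquad \tilde a(q)=\frac mn\,\EE[h(\Bin(m-1,q))],
\]
so that $\tilde a(q)=Q_{m,k}(q)/(nq)$ for $q>0$. With $b_s=\PP[\Bin(m-2,q)=s]$, identity~\eqref{eq:diff} gives
\[
\tilde u'(q)=\frac{m-1}k\sum_{s\le k-1}b_s,\qquad
-\tilde a'(q)=\frac{m(m-1)}n\sum_{s\ge k-1}\frac{k\,b_s}{(s+1)(s+2)} .
\]
Both are positive on $(0,1)$, because $m-2\ge k-1$. Moreover, $b_s/b_{k-1}$ is a nonnegative constant times $(q/(1-q))^{s-k+1}$. Dividing both sums by $b_{k-1}$ shows that $-\tilde a'/\tilde u'$ is nondecreasing.

Since $\tilde u(0)=0<\tilde a(0)$ and $\tilde u(1)=1\ge k/n=\tilde a(1)$, the point $q^*$ exists and is unique. Also,
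\[
\tilde u(k/n)=\gamma_{m-1,n,k}\le\gamma_{m,n,k}=\tilde a(k/n).
\]
Hence $q^*\ge k/n$, and $\alpha:=\tilde u(q^*)=\tilde a(q^*)$ lies between these two numbers. It remains to prove that $\tilde\gamma_{m,n,k}=\alpha$.

\emph{The guarantee.} Choose a threshold with expected sales $\alpha k=Q_{m-1,k}(q^*)$. Let $Z_b$ count the active buyers other than $b$. Then $\EE[\min\{k,Z_b\}]\le Q_{m-1,k}(q^*)$, so Lemma~\ref{lem:binomial} applies with $N=m-1$. Let $\calA_b$ be the event that fewer than $k$ active buyers precede $b$. It is independent of $Y_b$, and
\[
\PP[\calA_b]=\EE[h(Z_b)]=1-\sum_{s\ge k}\frac{k\,\PP[Z_b\ge s]}{s(s+1)}\ \ge\ \EE[h(\Bin(m-1,q^*))]=\frac nm\,\alpha .
\]
Integrating~\eqref{eq:dom} over $x\ge T$ gives $\frac nm\sum_b\EE[(Y_b-T)_+]\ge\sum_i\EE[(X_i-T)_+]$. Proposition~\ref{prop:split}(b) now yields $\ALG\ge\alpha\,\OPT$.

\emph{The matching instance.} If $n=k$, then $\alpha=1$ and constant values suffice. Otherwise $q^*<1$, and Proposition~\ref{prop:tune} gives $w>0$ with $\tilde u+w\tilde a\le(1+w)\alpha$ on $[0,1]$. For small $\delta>0$, let buyers $1,\dots,m-1$ have value $1$. Let buyer $m$ have value $M=wkm/(n\delta)$ with probability $\delta$, and $1-\delta$ otherwise. Let each $F_i$ be the average of these $m$ distributions, so that~\eqref{eq:dom} holds with equality. Then
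\[
\OPT\ge k(1-\delta)+(M-1)\bigl(1-(1-\delta/m)^n\bigr)\ \longrightarrow\ k(1+w)\qquad(\delta\to0).
\]
Given a threshold, let $q$ be the probability that a buyer of value $1$ is active. Values at most $1$ contribute at most $Q_{m-1,k}(q)$ to $\ALG$. Indeed, for $q<1$ the value $1-\delta$ is inactive, and for $q=1$ the bound equals $k$. The prize contributes at most $\delta M\,\EE[h(\Bin(m-1,q))]=wk\,\tilde a(q)$. Hence $\ALG\le k(\tilde u(q)+w\tilde a(q))\le k(1+w)\alpha$, and we let $\delta\to0$.
\end{proof}

\section{Competition Complexity Characterization and Asymptotics}\label{sec:cc}

We now apply Theorem~\ref{thm:main} to the three standard schedules. The variable $V$ is uniform on $[0,1]$ in random order, uniform on $\{1/\ell,2/\ell,\dots,1\}$ in the block model, and equal to $1$ in adversarial order. The function $a(\Lambda)$ of~\eqref{eq:ua} is therefore, respectively,
\begin{equation}\label{eq:three}
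\frac{\ell P_k(\Lambda)}{\Lambda},\qquad \sum_{j=1}^\ell S_k(j\Lambda/\ell),\qquad \ell S_k(\Lambda).
\end{equation}
For the block model, define $\lambda_k$ by
\[
\sum_{j\ge1}S_k(j\lambda_k)=1 .
\]
The series $\sum_{j\ge1}S_k(j\lambda)$ is continuous and strictly decreasing in $\lambda>0$. Comparison with $\int_0^\infty S_k=k$ places it between $k/\lambda-1$ and $k/\lambda$. So $\lambda_k$ is well defined, and $k/2\le\lambda_k\le k$.

\begin{theorem}\label{thm:cc}
Let $k\ge1$, $\eps\in(0,1)$ and $\beta=\beta_k(\eps)$.
\begin{enumerate}
\item In random order, $\ell^{\rm R}_k(\eps)=\lceil\beta\rceil$. Moreover, the least $m>k$ with $\tilde\gamma_{m,n,k}\ge1-\eps$ is $(\beta+o(1))n$ as $n\to\infty$.
\item In the block model, $\ell^{\rm B}_k(\eps)$ is the least $\ell$ with $\sum_{j=1}^\ell S_k(jk\beta/\ell)\ge1-\eps$. It satisfies
\[
\lceil k\beta/\lambda_k\rceil-1\le\ell^{\rm B}_k(\eps)\le\lceil k\beta/\lambda_k\rceil,
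\]
and $\ell^{\rm B}_1(\eps)=\lceil\log_2(1/\eps)\rceil$.
\item In adversarial order, $\ell^{\rm A}_k(\eps)=\lceil(1-\eps)/S_k(k\beta)\rceil$. This equals $\lceil1/\eps\rceil-1$ for $k=1$, and it is $(1+o(1))/(k\eps)$ for fixed $k$ as $\eps\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $u(k\beta)=1-\eps$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:test}
\gamma_k(\bG)\ge1-\eps\iff\Lambda^*\ge k\beta\iff a(k\beta)\ge1-\eps .
\end{equation}

(a) By~\eqref{eq:three}, $\Lambda^*=k\ell$, which proves the first claim. If $m/n\to x>0$, the Poisson limit theorem shows that $\gamma_{m-1,n,k}$ and $\gamma_{m,n,k}$ both tend to $u(kx)$. Both are nondecreasing in $m$. So for large $n$, Theorem~\ref{thm:finite} shows that $m=\lceil xn\rceil$ suffices when $x>\beta$, and that no $m\le xn$ suffices when $x<\beta$.

(b) The first claim is~\eqref{eq:test}. The two bounds follow from~\eqref{eq:test} once we show that
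\begin{equation}\label{eq:sandwich}
\ell\lambda_k\le\Lambda^*\le(\ell+1)\lambda_k .
\end{equation}
Write $\lambda=\lambda_k$. For $j\ge1$, put $x_j=S_k(j\lambda)$ and $y_j=\frac1k\int_{(j-1)\lambda}^{j\lambda}S_k$. Each sequence sums to $1$. Since $S_k$ is log-concave,
\[
\frac{y_j}{x_j}=\frac1k\int_0^\lambda\frac{S_k(j\lambda-t)}{S_k(j\lambda)}\,dt
\]
is nondecreasing in $j$. So $x_j-y_j$ changes sign at most once, from positive to negative, and its partial sums are nonnegative. This says that $a(\ell\lambda)\ge u(\ell\lambda)$, that is, $\Lambda^*\ge\ell\lambda$. Using this inequality, the monotonicity of $S_k$, and $\lambda\le k$, we get
\[
u(\Lambda^*)=a(\Lambda^*)\le a(\ell\lambda)=1-\sum_{j>\ell}x_j\le1-\frac1\lambda\int_{(\ell+1)\lambda}^\infty S_k\le1-\frac1k\int_{(\ell+1)\lambda}^\infty S_k=u((\ell+1)\lambda).
\]
This proves~\eqref{eq:sandwich}. For $k=1$ we have $a(\ell\ln2)=\sum_{j=1}^\ell2^{-j}=1-2^{-\ell}=u(\ell\ln2)$, so the ratio is exactly $1-2^{-\ell}$. The same series shows that $\lambda_1=\ln 2$.

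(c) The formula follows from~\eqref{eq:three} and~\eqref{eq:test}, and $S_1(\beta_1(\eps))=\eps$. For fixed $k$, we have $\beta\to\infty$ as $\eps\to0$. Then $S_k(k\beta)$ and $k\eps=\EE[(k-\Poi(k\beta))_+]$ are both asymptotic to $\PP[\Poi(k\beta)=k-1]$.
\end{proof}

We next determine which schedules preserve the exponentially small loss found in~\cite{CPV}. Let $t_1=\min\{t:\bar G(t)=1\}$ be the last possible arrival time. Define
\[
\mu=\ell\,\PP[\tau<t_1]=\ell\,\PP[V<1],
\]
the expected number of buyers of a given type who arrive strictly before $t_1$. Let $I(x)=x-1-\ln x$.

\begin{theorem}\label{thm:large}
Fix a schedule $\bG$ with $\ell\ge2$ copies, and let $k\to\infty$.
\begin{enumerate}
\item If $\mu\ge1$, then $1-\gamma_k(\bG)=e^{-\Theta(k)}$. The loss is $e^{-(I(\ell)+o(1))k}$ in random order and $e^{-(I(\ell\ln2)+o(1))k}$ in the block model.
\item If $\mu<1$, then $1-\gamma_k(\bG)=(\EE[(\xi-z)_+]+o(1))/\sqrt k$, where $\xi$ is standard normal and $z$ is defined by $\PP[\xi>z]=(1-\mu)/(\ell-\mu)$.
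\end{enumerate}
\end{theorem}

With two copies, for example, the exponent is $I(2)\approx0.307$ in random order and $I(2\ln2)\approx0.060$ in the block model. In adversarial order, $\mu=0$ and the loss with two copies is $(1+o(1))/\sqrt{2\pi k}$. The constant $\ln2$ comes from the following lemma.

\begin{lemma}\label{lem:ln2}
Let $z_0=\ln\frac{1-\ln2}{2\ln2-1}\approx-0.230$. As $k\to\infty$, we have $\lambda_k=k\ln2+z_0+o(1)$. In the block model with fixed $\ell\ge2$, we also have $\Lambda^*/\ell=k\ln2+z_0+o(1)$.
\end{lemma}
\begin{proof}
Fix $x\in\mathbb R$, and put $\lambda=k\ln2+x$ and $\psi(t)=e^{-t}t^k/k!$. Then $\psi(2\lambda)=e^{-x}\psi(\lambda)$. For large $k$, the following sums are dominated by convergent geometric series, so
\begin{align*}
\frac{1-S_k(\lambda)}{\psi(\lambda)}&=\sum_{r\ge0}\frac{\lambda^r}{(k+1)\cdots(k+r)}\ \longrightarrow\ \frac1{1-\ln2},\\
\frac{S_k(2\lambda)}{\psi(2\lambda)}&=\sum_{r=1}^k\frac{k(k-1)\cdots(k-r+1)}{(2\lambda)^r}\ \longrightarrow\ \frac1{2\ln2-1}.
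\end{align*}
Inserting a factor $r/k$ in the second sum gives $(1-u(2\lambda))/\psi(2\lambda)$, which is therefore $O(1/k)$. It follows that $1-u(\ell\lambda)=o(\psi(\lambda))$ and that
\[
\sum_{j\ge3}S_k(j\lambda)\le\frac1\lambda\int_{2\lambda}^\infty S_k=\frac k\lambda\bigl(1-u(2\lambda)\bigr)=o(\psi(\lambda)).
\]
Hence $\sum_{j\ge1}S_k(j\lambda)-1$ and $a(\ell\lambda)-u(\ell\lambda)$ are both of the form
\[
\psi(\lambda)\Bigl(\frac{e^{-x}}{2\ln2-1}-\frac1{1-\ln2}+o(1)\Bigr).
\]
For large $k$, this is positive if $x<z_0$ and negative if $x>z_0$. The two expressions are decreasing in $\lambda$ and vanish at $\lambda_k$ and $\Lambda^*/\ell$, respectively, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Chernoff's bound gives $S_k(kx)\le e^{-kI(x)}$ for $x>1$, and $1-S_k(kx)\le e^{-kI(x)}$ for $0<x<1$. Together with $k!\le e\sqrt k\,(k/e)^k$, this yields
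\begin{equation}\label{eq:tail}
\frac{e^{-kI(x)}}{e\,x\,k^{3/2}}\le\frac{\PP[\Poi(kx)=k-1]}k\le1-u(kx)\le S_k(kx)\le e^{-kI(x)}\qquad\text{for }x>1 .
\end{equation}

(a) In random order, $\Lambda^*/k=\ell$. In the block model, $\Lambda^*/k\to\ell\ln2>1$ by Lemma~\ref{lem:ln2}. The two exponents follow from~\eqref{eq:tail}.

For a general schedule, $V$ stochastically dominates a uniform variable, so $a(\Lambda)\le\ell P_k(\Lambda)/\Lambda$ and $\Lambda^*\le k\ell$. The loss is thus at least $e^{-O(k)}$. For the other direction, we claim that some $v\in(0,1)$ satisfies $\ell\,\PP[V\le v]\ge1$. If $\mu>1$, any $v$ close enough to $1$ works. If $\mu=1$, then $\bar G(t)\le\PP[\tau<t_1]=1/\ell$ for every $t<t_1$, so $v=1/\ell$ works. Fix $x\in(1,1/v)$. Then $u(kx)\ge1-e^{-kI(x)}$ and $a(kx)\ge S_k(kxv)\ge1-e^{-kI(xv)}$. As $u$ increases and $a$ decreases,
\[
\gamma_k(\bG)\ge\min\{u(kx),a(kx)\}\ge1-e^{-\Omega(k)} .
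\]

(b) Fix $x\in\mathbb R$ and let $\Lambda=k+x\sqrt k$. The variable $(k-\Poi(\Lambda))/\sqrt k$ converges in distribution to $\xi-x$ and has bounded second moment. Hence
\[
S_k(\Lambda)\to\PP[\xi>x],\qquad \sqrt k\,\bigl(1-u(\Lambda)\bigr)\to\EE[(\xi-x)_+].
\]
Also, $S_k(\Lambda v)\to1$ for each $v<1$. By dominated convergence,
\[
a(\Lambda)-u(\Lambda)\ \longrightarrow\ \mu+(\ell-\mu)\,\PP[\xi>x]-1 .
\]
The number $z$ is finite because $\mu<1<\ell$, and the limit is positive for $x<z$ and negative for $x>z$. So $\Lambda^*=k+(z+o(1))\sqrt k$. The claim follows from the monotonicity of $u$ and the continuity of $x\mapsto\EE[(\xi-x)_+]$.
\end{proof}

\section{Final Remarks}

For single-threshold algorithms and independent values, these results answer the questions of~\cite{CPV} about the block model and random order. They show that the cost of heterogeneity depends on the arrival order. Whenever all $G_j$ are continuous, $V$ is uniform and Theorem~\ref{thm:main} returns the large-market i.i.d.\ ratio $P_k(k\ell)/k$. In particular, shuffling each block separately removes the factor $k/\lambda_k$.

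Our upper bounds do not apply to thresholds that change with time, copy or inventory, and such algorithms can need far fewer copies~\cite{BCDEFV,EG}. We have not determined their exact competition complexity. Two questions remain open even for a single threshold. One is the exact ratio in the block model for a fixed number of types, in analogy with Theorem~\ref{thm:finite}. The other concerns arrival laws that depend on the type as well as the copy, for which the identity for $\bar g\,U_\theta$ in the proof of Lemma~\ref{lem:poisson} no longer holds.

\end{document}
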